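# ERROR AMPLIFICATION IN TWO-PHASE IMPULSE NOISE REMOVAL WITH THE ADAPTIVE MEDIAN FILTER

Claude

*Autonomous unpublished manuscript*

Two-phase schemes for salt-and-pepper noise detect the impulses by the adaptive median filter and then minimize an edge-preserving functional. In this paper, we estimate the error of the minimizer, taking the mistakes of the detector into account. We assume independent balanced noise with a small clean fraction $\rho$, large images without saturated pixels, a largest window of side $L=O(1/\rho)$, and the potential $\sqrt{t^2+\alpha}$. Let $h$ be the length of the dynamic range and $a=1+h/\sqrt\alpha$. For every such image, the mean square error is at least
$$h^2\min\Big\{1,\ L^{-1}\sqrt{(a+\log(1/\rho))/\rho}\Big\}$$
divided by a power of $\log(1/\rho)$, or by a constant if $a=O(L/\log^4L)$. For constant images, the error is at most a constant times this quantity. On those images the first phase alone has error of order $h^2\min\{1,1/(L\sqrt\rho)\}$, so minimization can increase the error by a factor $\rho^{-1/2+o(1)}$.

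*Keywords:* image processing, impulse noise, adaptive median filter, edge-preserving regularization, lower bounds, random walk

*Classification:* 68U10, 94A08, 60G50, 90C25

## 1. INTRODUCTION

***Salt-and-pepper*** noise replaces some pixels of an image by the endpoints of the dynamic range $[s_{\min},s_{\max}]$. A standard remedy combines two tools: (1) the ***adaptive median filter*** (AMF) [11], which decides which pixels are corrupted, and (2) a ***variational method***, which recomputes these pixels and freezes the others [3, 5]. Kimiaei and Rostami [12] solve the second problem by a hybrid conjugate gradient method. They report that the peak signal to noise ratio (PSNR) improves with a better solver and with a smaller smoothing parameter $\alpha$. We ask how far such improvements can go.

### 1.1. Review of the two-phase scheme

Let $x$ be an image on the $M$-by-$N$ pixel set $\mathcal A$, and let $y$ be its noisy version. Let $Q_w(v)$ be the square of side $2w+1$ centred at the pixel $v$.

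We use AMF in the form given in [5], with largest window side $L=2m+1$. The filter examines $Q_1(v),\dots,Q_m(v)$ in turn. It ***accepts*** the first window in which the median of $y$ lies strictly between the minimum and the maximum. The output $\widetilde y_v$ is then $y_v$ if this value also lies strictly between them, and the median otherwise. If no window is accepted, $\widetilde y_v$ is the median over $Q_m(v)$. The ***noise candidate set*** is
$$\mathcal N:=\{v\in\mathcal A\mid \widetilde y_v\ne y_v,\ y_v\in\{s_{\min},s_{\max}\}\}.$$
An impulse outside $\mathcal N$ is called ***missed***. The first phase returns the image $u^0$, equal to $\widetilde y$ on $\mathcal N$ and to $y$ elsewhere.

Among the images equal to $y$ outside $\mathcal N$, the second phase minimizes
$$F_\alpha(u):=2\sum\sqrt{(u_v-u_{v'})^2+\alpha},$$
where the sum runs over the pairs of horizontal or vertical neighbours that meet $\mathcal N$. This is the functional (2) of [12]. Its minimizer $u^*$ is unique and lies in the dynamic range [3], unless $\mathcal N=\mathcal A$, in which case we take any constant in that range. All convergent solvers therefore have the same limit. With $h:=s_{\max}-s_{\min}$, we put
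$$\operatorname{err}(u):=\frac1{h^2MN}\,\mathbb E\sum_{v\in\mathcal A}(u_v-x_v)^2,\qquad \operatorname{PSNR}(u):=-10\log_{10}\operatorname{err}(u).$$

### 1.2. Background of error estimates

Arias-Castro and Donoho [1] analysed median filters with prescribed windows. Coupier, Desolneux and Ycart [7] gave probabilistic thresholds for area filters under impulse noise. Cai, Choi and Wei [4] bounded the error of total variation inpainting from a given set of samples. For AMF, the window sizes in [5] were chosen by experiment, reaching $L=39$ at 90% noise. We know of no published estimate of the effect of missed impulses on $u^*$.

Several ideas below come from other fields. Positivity of many correlated random walks, and curved barriers for them, were studied by Pemantle and Peres [13]. The iterated logarithm in Lemma 3.3 is familiar from random fractals [8]. The length $\ell_*$ below is a screening length in the sense of Cioranescu and Murat [6]. Lemma 4.1 is a Caccioppoli inequality, and Lemma 4.2(i) is a discrete form of Gustin's boxing inequality [9].

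**Notation:** The probability that a pixel is clean is $\rho$, and $|v|$ is the maximum norm. We set
$$a:=1+\frac h{\sqrt\alpha},\qquad \ell_*:=\sqrt{\frac{a+\log(1/\rho)}\rho},\qquad \Theta:=\min\Big\{1,\frac{\ell_*}L\Big\},\qquad \Theta_0:=\min\Big\{1,\frac1{L\sqrt\rho}\Big\}.$$
Further, $n_w:=(2w+1)^2$, and $b$ is the power of two with $1\le\rho b^2<4$. A ***box*** is a square of pixels whose side is a power of two. Its ***dyadic sub-boxes*** are obtained by repeated quartering.

**Contribution.** Consider independent balanced noise, small $\rho$, $L=O(1/\rho)$, and large images without saturated pixels. For every $\alpha>0$ we prove
$$\frac{c\,\Theta}{(\log(1/\rho))^{C}}\le\operatorname{err}(u^*)\le C\,\Theta .$$
The lower bound holds for every such image and the upper bound for constant images. The logarithm is absent when $a=O(L/\log^4L)$. In comparison, $\operatorname{err}(u^0)$ has order $\Theta_0$ on constant images. Thus detecting almost all impulses does not ensure a good restoration, and decreasing $\alpha$ can make the error polynomially larger. The reason is that missed impulses form clusters that behave like curves, and the second phase spreads their value over a distance of about $\min\{\ell_*,L\}$.

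**Organization.** Section 2 describes AMF by random walks. Section 3 constructs the clusters. The bounds for $u^*$ are proved in Section 4, and Section 5 contains concluding remarks.

## 2. RANDOM WALKS OF THE FIRST PHASE

We fix $A\ge1$ and make the following assumptions throughout.

**(H1)** Independently, each pixel is salt ($s_{\max}$) or pepper ($s_{\min}$) with probability $(1-\rho)/2$ each, and clean with probability $\rho$. Moreover, $s_{\min}<x_v<s_{\max}$ for all $v$.

**(H2)** $3\le L\le A/\rho$, and $\rho\le\rho_0(A)$ is sufficiently small.

**(H3)** $\min\{M,N\}\ge\rho^{-2}$. Windows that cross the border may be treated in any way that gives outputs in the dynamic range.

Positive constants $c,C$ depend only on $A$ and may change from line to line.

Extend the noise to $\mathbb Z^2$. Let $\xi_v=1,-1,0$ for salt, pepper and clean pixels. Let $\zeta_v=1$ for salt and $\zeta_v=-1$ otherwise, so that $\mathbb E\zeta_v=-\rho$. Denote the sums of $\xi$ and $\zeta$ over $Q_w(v)$ by $S_w(v)$ and $U_w(v)$, and the number of clean pixels there by $K_w(v)$. List the pixels around $v$ ring by ring, and let $Z_n(v)$ be the sum of $\zeta$ over the first $n$. Then $Z_{n_w}(v)=U_w(v)$. When $v$ is fixed we omit it, and $\mathcal F_w$ denotes the $\sigma$-field of the noise in $Q_w(v)$.

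The median over $Q_w(v)$ is a clean value exactly when $|S_w|<K_w$. We call this a ***hit***, and let $W(v)$ be the first $w\ge1$ with a hit. Acceptance requires a hit, so a window with $K_w=0$ or $U_w>0$ is rejected. Conversely, a window with a hit and $K_w\le n_w/2$ contains both kinds of impulses and passes the test. Since $\sum_{w\ge1}(4\rho)^{n_w/2}\le C\rho^4$,
$$\mathbb P\big(W(v)\le m\text{ but no window is accepted at }v\big)\le C\rho^4. \tag{1}$$
An impulse at which a window is accepted belongs to $\mathcal N$. A clean pixel never does.

We use four standard facts.

*Survival.* For integers $z\ge1$ and $1\le n\le100A^2\rho^{-2}$,
$$c\min\{1,z/\sqrt n\}\le\mathbb P(z+Z_i>0\text{ for all }i\le n)\le Cz/\sqrt n,\qquad \mathbb P(Z_n\ge\sqrt n)\ge c. \tag{2}$$
The upper bound follows by comparison with the symmetric walk. For the lower bound, the first passage to $-1$ occurs at an odd time $j\le3n$ with probability $j^{-1}\mathbb P(Z_j=-1)\ge cj^{-3/2}$, and descending $z$ levels takes $z$ independent passages. The last bound follows from the Berry–Esseen theorem, and is immediate for bounded $n$.

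*Rectangles.* In a rectangle of $n$ pixels,
$$\mathbb P\Big(\Big|\sum_{v\in\mathcal R}(\zeta_v+\rho)\Big|>z\text{ for some sub-rectangle }\mathcal R\Big)\le Ce^{-cz^2/n}. \tag{3}$$
Indeed, each such sum is a signed combination of four sums anchored at a corner. Apply Doob's $L^2$ inequality in each coordinate to the exponential of the anchored sums, and then Hoeffding's bound.

*Square function.* For a martingale $(f_n)$, the square function exceeds $\lambda$ with probability at most $3\sup_n\mathbb E|f_n|/\lambda$ [2, Theorem 3.1]. Apply this pixel by pixel. If $t\ge\max\{2s,1\}$, then $Q_t\setminus Q_s$ contains more than $t^2$ impulses except with probability $C/t^2$. Hence every stopping time $\tau\ge s$ satisfies
$$\mathbb P(\tau\ge t\mid\mathcal F_s)\le Ct^{-1}\big(1+\mathbb E[\,|S_{\tau\wedge t}|\mid\mathcal F_s]\big). \tag{4}$$

*Correlation.* Order the pixel types by clean $<$ pepper $<$ salt. By Harris' inequality [10], the probability of an intersection of increasing events is at least the product of their probabilities.

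For $t\ge b$, call $v$ ***$t$-good*** if $v$ is salt, $K_b(v)=0$, and $Z_n(v)>0$ for $n_b\le n\le n_t$. This event is increasing and depends only on $Q_t(v)$. With probability at least $c$, the pixel $v$ is salt, $K_b=0$ and $U_b\ge b$. Also $\mathbb EU_b^+\le3b$. So (2) gives
$$cb/t\le\mathbb P(v\text{ is }t\text{-good})\le Cb/t\qquad(b\le t\le A/\rho). \tag{5}$$

Let $X_t:=S_t-S_{t-1}$, and define
$$\Delta_t(z):=\mathbb E|z+X_t|-|z|\ge0,\qquad \pi_t:=\mathbb P(|S_t|<K_t\mid\mathcal F_{t-1}).$$
Then $|S_t|-\sum_{i\le t}\Delta_i(S_{i-1})$ is a martingale. The first lemma compares its compensator with the chance of a hit.

**Lemma 2.1.** If $K_{t-1}\ge1$, then $\Delta_t(S_{t-1})\le C\big(t/K_{t-1}+\sqrt t\,\big)\pi_t$.

*Proof.* Condition also on the clean positions in ring $t$. Put $z=|S_{t-1}|$ and $k=K_t\ge K_{t-1}$. Let $X$ be a sum of $n\le8t$ fair signs, where $n$ is the number of impulses in the ring. Then $z+n+k$ is odd. It suffices to show, for $n\ge1$, that
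$$\mathbb E|X-z|-z=2\,\mathbb E(X-z)^+\le C(n/k+\sqrt n)\,\mathbb P(|X-z|<k).$$
Let $j\in\{z,z+1\}$ have the parity of $n$, and put $\mu_i=\mathbb P(X=j+2i)$. For $0\le d\le n$ of that parity,
$$\frac{\mathbb P(X=d+2)}{\mathbb P(X=d)}=\frac{n-d}{n+d+2}\le e^{-(d+1)/(n+1)}.$$
Thus $\mu_{i+i'}\le\mu_ie^{-i'^2/(n+1)}$ for $i,i'\ge0$. Let $I=\min\{\lceil k/2\rceil,\lceil\sqrt n\rceil\}$. By parity, $j+2i-z<k$ for $i<I$. Therefore
$$\mathbb E(X-z)^+\le\sum_{i\ge0}(2i+1)\mu_i\le\sum_{d\ge0}2(d+1)I\,e^{-d^2I^2/(n+1)}\sum_{i<I}\mu_i\le\frac{Cn}I\,\mathbb P(|X-z|<k).\qquad\square$$

**Theorem 2.2.** Suppose that (H1)–(H3) hold. Every restoration $u$ equal to $y$ outside $\mathcal N$ satisfies $\operatorname{err}(u)\ge c\Theta_0$. If $x$ is constant, then $\operatorname{err}(u^0)\le C\Theta_0$.

*Proof.* Let $Q_m(v)\subset\mathcal A$. If $m\ge b$, then $v$ is a missed salt pixel whenever it is $m$-good. If $m<b$, this is so whenever $v$ is salt, $K_m=0$ and $U_m>0$. In both cases the probability is at least $c\Theta_0$, and the same holds for pepper. Since $(s_{\max}-x_v)^2+(x_v-s_{\min})^2\ge h^2/2$, the lower bound follows.

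If $x$ is constant, then $u^0_v=x_v$ whenever a window is accepted. Pixels near the border form a fraction $O(\rho)$ of the image, and $\Theta_0\ge c\sqrt\rho$. By (1) and (4), it remains to prove $\mathbb E|S_{W\wedge m}|\le Cb$. We have
$$\mathbb E|S_{W\wedge m}|=\mathbb E|S_0|+\mathbb E\sum_{t\le W\wedge m}\Delta_t(S_{t-1}).$$
Let $\sigma$ be the first radius with $K_\sigma\ge1$. The term $\mathbb E|S_0|$ and the terms with $t\le\sigma$ contribute at most $\mathbb E|S_{\sigma\wedge m}|\le(\mathbb En_\sigma)^{1/2}\le Cb$. In the other terms, apply Lemma 2.1 and replace $1_{\{W\ge t\}}\pi_t$ by $1_{\{W=t\}}$ under the expectation. Their contribution is at most
$$C\sqrt m+C\,\mathbb E\sup_{t\ge1}\frac t{\max\{1,K_{t-1}\}}\le C\sqrt m+C\sum_{j\ge0}2^j\min\Big\{1,\frac1{\rho4^j}\Big\}\le Cb.\qquad\square$$

The next lemma shows that missed pixels are strongly clustered.

**Lemma 2.3.** Let $\ell\le m$ be a power of two with $\rho\ell^2\ge\log(1/\rho)$. Then
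$$\mathbb P\big(W(v)>m\text{ for some }v\in Q_\ell(0)\big)\le C\ell/m.$$

*Proof.* Put $w_j=2^j\ell$, $\epsilon_j=2^{-j/20}$ and
$$\Lambda_j(v)=\sum_{w_j<t\le w_{j+1}}\Delta_t(S_{t-1}(v)).$$

*Step 1: $\Lambda_j$ varies slowly with $v$.* Let $w=w_j$, $1\le d\le w$ and $|v-v'|\le d$. Put $g=w(d/w)^{1/5}\ge w^{4/5}$. Choose a smooth function $\omega$ with $\omega(z)=|z|$ for $|z|\ge g$, $|\omega'|\le C$ and $|\omega'''|\le C/g^2$. Define $\widetilde\Lambda_j$ like $\Lambda_j$, with $\omega$ in place of $|\cdot|$.

For $t\le2w$, the function $\mathbb E\omega(z+X_t)-\omega(z)$ has Lipschitz constant $Cw/g^2$. Also $\|S_t(v)-S_t(v')\|_{80}\le C\sqrt{dw}$, where the norm is that of $L^{80}(\mathbb P)$. Hence
$$\|\widetilde\Lambda_j(v)-\widetilde\Lambda_j(v')\|_{80}\le Cw^2\sqrt{dw}/g^2=Cw(d/w)^{1/10}.$$

The function $G=\omega-|\cdot|$ is Lipschitz, bounded by $Cg$, and supported in $[-g,g]$. We can write $\widetilde\Lambda_j-\Lambda_j=G(S_{2w})-G(S_w)-\mathcal M$, where $\mathcal M$ is a sum of martingale differences bounded by $Cg$. Their conditional variances are at most
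$$Cw\,1_{\{|S_{t-1}|\le2g\}}+Cg^2\,\mathbb P(|X_t|>g)\le Cw\,1_{\{|S_{t-1}|\le2g\}}+Cg,$$
because $\mathbb EX_t^4\le Cw^2\le Cg^3$.

Let $\mathcal V$ count the visits of $S_t$ to $[-2g,2g]$ for $w\le t<2w$. From any time and position, the expected number of remaining visits is at most $1+\sum_{i\le w}Cg/\sqrt{iw}\le Cg$. Expanding the power and using the Markov property gives $\|\mathcal V\|_{80}\le Cg$. The Burkholder–Rosenthal inequality [2, Theorem 21.1] bounds $\|\mathcal M\|_{80}$ by a constant times the norms of the conditional square function and of the largest difference. So $\|\widetilde\Lambda_j-\Lambda_j\|_{80}\le C\sqrt{gw}$, and
$$\|\Lambda_j(v)-\Lambda_j(v')\|_{80}\le Cw(d/w)^{1/10}.$$

Join each $v\in Q_\ell(0)$ to $0$ through the grids of spacing $d=1,2,4,\dots,\ell$. There are $O((\ell/d)^2)$ links at spacing $d$. Thus
$$\Big\|\max_{v\in Q_\ell(0)}|\Lambda_j(v)-\Lambda_j(0)|\Big\|_{80}\le C\sum_d(\ell/d)^{1/40}\,w(d/w)^{1/10}\le C\epsilon_j^2w_j. \tag{6}$$

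*Step 2: a large $\Lambda_j(0)$ forces hits everywhere.* Let $E_j$ be the event that $\Lambda_j(0)>\epsilon_jw_j$ and some $v\in Q_\ell(0)$ has no hit in $(w_j,w_{j+1}]$. It depends only on $Q_{w_{j+2}}(0)$. We claim that
$$\mathbb P(E_j)\le C16^{-j}. \tag{7}$$
By (6), the maximum there exceeds $\epsilon_jw_j/2$ with probability at most $C16^{-j}$. For fixed $v$, Chernoff's bound gives $\mathbb P(K_{w_j}<\rho w_j^2)\le e^{-\rho w_j^2}\le\rho^{4^j}$. If $K_{w_j}\ge\rho w_j^2$ and $\Lambda_j(v)\ge\epsilon_jw_j/2$, then Lemma 2.1 yields
$$\sum_{w_j<t\le w_{j+1}}\pi_t\ge c\,\epsilon_j\min\{\rho w_j^2,\sqrt{w_j}\}\ge c\,2^{2j/5}\log(1/\rho).$$
The process $1_{\{\text{no hit in }(w_j,t]\}}\exp\sum_{w_j<i\le t}\pi_i$ is a supermartingale. So this situation occurs without a hit with probability at most $\rho^{c2^{2j/5}}$. Summing over the $O(\rho^{-2})$ pixels proves (7) for all $j$ above a constant. For the other $j$, enlarge $C$.

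*Step 3: $\Lambda_j(0)$ rarely stays small.* Work at $v=0$, and let
$$P_{i,J}=\mathbb P\big(\Lambda_j\le\epsilon_jw_j\text{ for all }i\le j<J\mid\mathcal F_{w_i}\big).$$
Stop at the first $t\ge w_i$ at which adding $\Delta_{t+1}(S_t)$ would make the current partial sum of some $\Lambda_j$ exceed $\epsilon_jw_j$. For $J>i$, (4) gives
$$w_JP_{i,J}\le C\Big(1+|S_{w_i}|+\sum_{i\le j<J}\epsilon_jw_jP_{i,j}\Big).$$
Since $\sum\epsilon_j<\infty$, the discrete Gronwall inequality gives $P_{i,J}\le C(w_i+|S_{w_i}|)/w_J$. This bound is trivial for $J\le i$.

Finally, let $J$ be maximal with $w_J\le m$. Decompose the event of the lemma according to the last $j<J$ with $\Lambda_j(0)>\epsilon_jw_j$, if there is one. For that $j$, the event $E_j$ occurs. By (7) and the Cauchy–Schwarz inequality, the probability is at most
$$\mathbb EP_{0,J}+\sum_{j<J}\mathbb E[1_{E_j}P_{j+2,J}]\le\frac{C\ell}m\Big(1+\sum_{j\ge0}4^{-j}2^j\Big).\qquad\square$$

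## 3. CLUSTERS OF MISSED IMPULSES

In this section, we show that large windows can fail throughout a square, and that the pixels whose small windows also fail are well spread.

**Lemma 3.1.** There is a constant $\theta\le1/4$, with $1/\theta$ a power of two, having the following property. If $t$ is a power of two and $T$ is an integer with $1/\theta\le t\le T\le A/\rho$, then
$$\mathbb P\big(U_w(v)>0\text{ for all }|v|\le\theta t,\ t\le w\le T\big)\ge ct/T.$$

*Proof.* The constants in this proof do not depend on $\theta$. Put $d=\theta t$, $t_j=2^jt$ and $\beta_j=t_j(d/t_j)^{1/4}$, for those $j\ge0$ with $t_j\le T$. For $|v|\le d$ and $t_j\le w\le2t_j$, the sum $U_w(v)$ equals $U_{w-d}(0)$ plus the sum of $\zeta$ over a frame. The frame consists of at most four rectangles in $Q_{3t_j}(0)$, each with a side at most $2d$.

Let $O_1$ be the event that all these frame sums are at least $-\beta_j$. Their means are at least $-C\rho dt_j\ge-\beta_j/2$ for small $\theta$. Each rectangle lies in one of $O(t_j/d)$ fixed strips of area $O(dt_j)$. By (3), for small $\theta$,
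$$1-\mathbb P(O_1)\le C\sum_j(t_j/d)\exp\big(-c\sqrt{t_j/d}\,\big)\le1/2 .$$

Let $O_2$ be the event that $Z_n(0)>\beta_j$ for all $j$ and all $n_{t_j/2}\le n\le n_{2t_j}$. Let $\mathcal P_s$ be the event that $Z_n(0)>0$ for $n_{t/2}\le n\le n_s$. By (2), $\mathbb P(\mathcal P_{4T})\ge ct/T$ and $\mathbb P(\mathcal P_{t_j/2})\le Ct/t_j$. If $\mathcal P_{4T}$ occurs and $O_2$ fails at $j$, then the walk survives at least $T^2$ more steps from a height at most $\beta_j$. By the strong Markov property,
$$\mathbb P(\mathcal P_{4T}\setminus O_2)\le C\sum_j\frac t{t_j}\,\frac{\beta_j}T\le C\theta^{1/4}\frac tT .$$
Thus $\mathbb P(O_2)\ge ct/T$ for small $\theta$. Both $O_1$ and $O_2$ are increasing, and together they imply the required event. $\square$

For a box $Q$ of side $s\ge b$, let $Y(Q)$ be the number of its $s$-good pixels.

**Lemma 3.2.** If $b\le s\le A/\rho$, then $\mathbb P(Y(Q)>\lambda sb)\le Ce^{-c\lambda^2}$ for all $\lambda>0$.

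*Proof.* Let $Y_s=Y(Q)/(sb)$ and $\psi_s(z)=\log\mathbb Ee^{zY_s}$. Then $Y_s\le s/b$, and $\mathbb EY_s\le C_1$ by (5). Divide $Q$ into $k^2$ boxes $Q'$ of side $t=s/k\ge b$, where $k\ge4$ is a power of two. We have $Y(Q)\le\sum Y(Q')$. Grouping the boxes by their coordinates modulo 4 gives 16 classes, each consisting of independent terms. By Hölder's inequality,
$$\psi_s(z)\le\frac{k^2}{16}\,\psi_t(16z/k). \tag{8}$$

Fix $k_0\ge16$, a power of two with $k_0^2e^{2-k_0/16}\le8$. Then fix $z_0\le1/k_0$ with $eC_1k_0z_0\le1/2$. We show by induction that $\psi_s(z_0)\le1$. This is clear for $s<k_0b$. Otherwise put $t=s/k_0$ and $z=16z_0/k_0$. Separating the cases $zY_t\le1$ and $zY_t>1$, we get
$$e^{zY_t}\le1+ezY_t+e^{1-k_0/16}e^{z_0Y_t}.$$
Hence $\psi_t(z)\le eC_1z+e^{2-k_0/16}$, and (8) completes the induction.

Now (8) gives $\psi_s(kz_0/16)\le k^2/16$ for every admissible $k$. We may assume $16/z_0\le\lambda\le s/b$. Choose $k\in(\lambda z_0/4,\lambda z_0/2]$. Markov's inequality gives $\mathbb P(Y_s>\lambda)\le\exp(-\lambda^2z_0^2/128)$. $\square$

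For a probability measure $\nu$ on a box, let $\nu_s$ be the largest mass of a dyadic sub-box of side $s$. Sums and maxima over $s$ run over the powers of two up to the side of the box.

**Lemma 3.3.** Let $B$ be a box of side $r$, with $b\le r\le A/\rho$. With probability at least $c$, the $r$-good pixels of $B$ carry a probability measure $\nu$ such that
$$\nu_s\le C\,\frac sr\sqrt{\log\big(2+\log_2(r/s)\big)}\qquad\text{for all }s. \tag{9}$$
This event is increasing.

*Proof.* By (5), Lemma 3.2 and the Paley–Zygmund inequality, $\mathbb P(Y(B)\ge c_1rb)\ge2c_2$ for some constants $c_1,c_2$. Put $\lambda_s=C_2\sqrt{\log(2+\log_2(r/s))}$. Call a dyadic sub-box $Q$ of side $s\ge b$ *heavy* if $Y(Q)>\lambda_ssb$.

For $v\in Q$, heaviness is determined by $Q_{2s}(v)$. Let $U^*=\max_{v\in Q}U_{2s}(v)^+$, so that $\|U^*\|_2\le Cs$ by (3). We have
$$\mathbb P\big(v\text{ is }r\text{-good}\mid\text{noise in }Q_{2s}(v)\big)\le1_{\{v\text{ is }s\text{-good}\}}\,C\,\frac{s+U_{2s}(v)^+}r .$$
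This follows from (2) if $4s\le r$, and is trivial otherwise. By Lemma 3.2, the expected number of $r$-good pixels in heavy boxes is therefore at most
$$\sum_{s\ge b}\frac{r^2}{s^2}\cdot\frac Cr\,\mathbb E\big[(s+U^*)Y(Q)\,1_{\{Q\text{ heavy}\}}\big]\le Crb\sum_se^{-c\lambda_s^2}\le\frac{c_1c_2}2\,rb,$$
provided $C_2$ is large.

So, with probability at least $c_2$, at least $c_1rb/2$ of the $r$-good pixels lie in no heavy box. Let $\nu$ be uniform on them. Then $\nu_s\le2\lambda_ss/(c_1r)$ for $s\ge b$, and $\nu_s\le2s^2/(c_1rb)\le2s/(c_1r)$ for $s<b$. The existence of a measure satisfying (9) is preserved when the good set grows, so the event is increasing. $\square$

## 4. ERROR OF THE SECOND PHASE

Rescale the dynamic range to $[0,1]$, keeping the value of $a$. At each $v\in\mathcal N$, the minimizer satisfies
$$\sum_{v'\sim v}\frac{u^*_v-u^*_{v'}}{\sqrt{1+(a-1)^2(u^*_v-u^*_{v'})^2}}=0. \tag{10}$$
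For $|t|\le1$, the ratio of $\sqrt{1+(a-1)^2t^2}$ to $1+a|t|$ lies in $[1/3,1]$. Put
$$\phi(t):=\frac{t^2}{1+a|t|},\qquad \mathcal E(f):=\sum_{\text{edges}}\phi(\nabla f),$$
where $\nabla f$ is the difference along an edge. The function $\phi$ is even and convex, satisfies $\phi(2t)\le4\phi(t)$, and lies between $\frac12\min\{t^2,|t|/a\}$ and $\min\{t^2,|t|/a\}$.

For a box $B$ of side $r$, let $\mathcal E_B(f)$ and $\|\nabla f\|_B$ be the sums of $\phi(\nabla f)$ and $|\nabla f|$ over its edges. Let $f_B$ be the mean of $f$ on $B$. Splitting the edges according to whether $|\nabla f|\le1/a$ gives
$$\|\nabla f\|_B\le C\big(r\sqrt{\mathcal E_B(f)}+a\,\mathcal E_B(f)\big). \tag{11}$$
We also use the planar Sobolev–Poincaré inequality
$$\frac1r\sum_B|f-f_B|\le\Big(\sum_B(f-f_B)^2\Big)^{1/2}\le C\|\nabla f\|_B. \tag{12}$$

**Lemma 4.1.** Let $z\in[0,1]$ and $\eta:\mathbb Z^2\to[0,1]$. Suppose that every pixel with $\eta_v>0$ has its four neighbours in $\mathcal A$, and either belongs to $\mathcal N$ or satisfies $u^*_v=z$. Then $f=\eta^2(u^*-z)$, extended by zero, satisfies $\mathcal E(f)\le C\mathcal E(\eta)$.

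*Proof.* Put $e=u^*-z$, and let a bar denote the average over the two ends of an edge. Then
$$\nabla f=\overline{\eta^2}\,\nabla e+2\bar e\,\bar\eta\,\nabla\eta. \tag{13}$$
The function $f$ vanishes outside $\mathcal N$. Multiplying (10) by $f_v$ and summing by parts gives
$$\sum\overline{\eta^2}\,\phi(\nabla e)\le C\sum\bar\eta\,\chi\,|\nabla\eta|,\qquad\chi:=\frac{|\nabla e|}{1+a|\nabla e|}.$$
Note that $\chi\le1/a$ and $\chi^2\le\phi(\nabla e)$. If $|\nabla\eta|\ge1/a$, the summand on the right is at most $2\phi(\nabla\eta)$. Otherwise, for any $\epsilon>0$, it is at most $\epsilon\,\overline{\eta^2}\phi(\nabla e)+\phi(\nabla\eta)/\epsilon$. Taking $\epsilon$ small yields $\sum\overline{\eta^2}\phi(\nabla e)\le C\mathcal E(\eta)$. The claim follows from (13) and the properties of $\phi$. $\square$

**Lemma 4.2.** Let $\nu$ be a probability measure on a box $B$ of side $r$, and let $f:B\to[0,1]$ vanish on its support.

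(i) We have $f_B\le C\max_s(\nu_s/s)\,\|\nabla f\|_B$.

(ii) If $\sum_s\nu_s\le C_0$ and $\sum_s\nu_s/s\le C_0/a$, then $\sum_Bf^2\le C'r^2\mathcal E_B(f)$, where $C'$ depends only on $C_0$.

*Proof.* (i) By integration over level sets, it suffices to treat $f=1_{B\setminus E}$ with $\nu(E)=1$. Put $\nu^*=\max_s\nu_s/s\ge1/r$. There are two cases.

*Case 1.* If $|E|>r^2/2$, then (12) gives $f_B\le C\|\nabla f\|_B/r$.

*Case 2.* If $|E|\le r^2/2$, take for each $v\in E$ the smallest dyadic sub-box $Q\ni v$ in which $E$ has density at most $1/2$. This density exceeds $1/8$. By (12), the side of $Q$ is at most $C\|\nabla f\|_Q$. The maximal boxes among these are disjoint and cover $E$. Therefore $f_B\le1\le\sum\nu(Q)\le C\nu^*\|\nabla f\|_B$.

(ii) We may assume $\mathcal E_B(f)\le1$. By (12), the means of $f$ on a box $Q$ of side $s(Q)$ and on any of its quarters differ by at most $C\|\nabla f\|_Q/s(Q)$. Telescope from $B$ to single pixels and integrate against $\nu$. This gives
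$$f_B\le C\sum_{\text{edges}}V\,|\nabla f|,\qquad V:=\sum_{Q\supset\text{edge}}\frac{\nu(Q)}{s(Q)},$$
where $Q$ runs over dyadic sub-boxes. We have $V\le C_0/a$, and
$$\sum_{\text{edges}}V^2\le4\sum_Q\sum_{Q'\subseteq Q}\nu(Q)\nu(Q')\frac{s(Q')}{s(Q)}\le8\sum_Q\nu(Q)^2\le8C_0.$$
Splitting the edges as in (11), we obtain $f_B^2\le C'\mathcal E_B(f)$. Since $\nu_r=1$, we also have $a\le C_0r$. So (11) and (12) give $\sum_B(f-f_B)^2\le C'r^2\mathcal E_B(f)$. $\square$

**Theorem 4.3.** Suppose that (H1)–(H3) hold. For every $\alpha>0$ and every image $x$,
$$\operatorname{err}(u^*)\ge c\,(\log(1/\rho))^{-C}\,\Theta .$$
If in addition $a\le AL/(\log L)^4$, then $\operatorname{err}(u^*)\ge c\,\Theta$.

*Proof.* We prove $\operatorname{err}(u^*)\ge ce^{-Ck^2}\Theta$, where $k$ is a power of two chosen below. It will have order $\sqrt{\log\log(1/\rho)}$ in general, and will be a constant under the additional assumption.

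If $\min\{\ell_*,\theta m/4\}<kb$, then $\Theta\le Ck\Theta_0$ and Theorem 2.2 suffices. Otherwise let $R$ be the largest power of two not exceeding this minimum, and put $r=R/k\ge b$. Then $R/m\ge c\Theta$.

Take a box $D$ of side $R$, and place the origin in it. Assume $Q_{2R+m}(0)\subset\mathcal A$. By (H3), disjoint boxes of this kind cover at least half of the image. Exchanging salt and pepper if necessary, we may assume $x_D\le1/2$.

*Step 1: a cluster appears.* Consider the following increasing events.

(a) Each of the $k^2$ dyadic sub-boxes of $D$ of side $r$ satisfies the conclusion of Lemma 3.3.

(b) $U_w(v)>0$ for all $|v|\le2R$ and $r\le w\le m$.

(c) $K_{2R}(0)\le50\rho R^2$.

Event (a) has probability at least $e^{-Ck^2}$, and (c) has probability at least $1/2$. For (b), put $t^*=2R/\theta\le m$. Lemma 3.1 handles $t^*\le w\le m$ with probability at least $cR/m$. For each power of two $t\in[r,t^*)$, cover $Q_{2R}(0)$ by $O((t^*/t)^2)$ squares of radius $\theta t$, and apply Lemma 3.1 with $T=2t$. This uses $O(k^2)$ increasing events in total, each of probability at least $c$. By Harris' inequality, (a)–(c) hold together with probability at least $ce^{-Ck^2}\Theta$.

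Assume that they hold. Every $r$-good pixel of $D$ is then a missed salt pixel. No pepper pixel of $Q_{2R}(0)$ is missed, because its largest window has a salt majority. So each pixel of $Q_{2R}(0)$ is clean, or belongs to $\mathcal N$, or has $u^*=1$.

*Step 2: the clean pixels cost little energy.* Let $\eta^0_v=\min\{1,(2-|v|/R)^+\}$, so that $\mathcal E(\eta^0)\le CR/(R+a)$. For each clean pixel $v'\in Q_{2R}(0)$, define
$$\eta^{v'}_v=\begin{cases}1_{\{v\ne v'\}}&\text{if }a\ge\log(1/\rho),\\[2pt] \min\{1,\,2\log(1+|v-v'|)/\log b\}&\text{otherwise.}\end{cases}$$
In both cases $\mathcal E(\eta^{v'})\le C/(a+\log(1/\rho))$, and $\eta^{v'}<1$ on at most $Cb$ pixels. Let $\eta$ be the minimum of $\eta^0$ and all these functions. The energy of a minimum is at most the sum of the energies. Moreover, $R^2/\ell_*^2\le\min\{1,AR/a\}$. By (c) and Lemma 4.1, the function $f=\eta^2(1-u^*)$ therefore satisfies
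$$\mathcal E(f)\le C\Big(\frac R{R+a}+\frac{R^2}{\ell_*^2}\Big)\le\frac{CR}{R+a}. \tag{14}$$
It vanishes at the $r$-good pixels of $D$.

*Step 3: the box turns white.* We choose $k$ so that $f_D\le1/32$.

*Case 1: arbitrary $\alpha$.* By (11) and (14), $\|\nabla f\|_D\le CR$. By (9), $\max_s\nu_s/s\le C\sqrt{\log\log(1/\rho)}/r$ in every sub-box. Lemma 4.2(i) gives
$$f_D\le C\sqrt{\log\log(1/\rho)}\,/k .$$
So $k$ of order $\sqrt{\log\log(1/\rho)}$ suffices.

*Case 2: $a\le AL/(\log L)^4$.* Here $\ell_*^2\ge aL/A\ge a^2(\log L)^4/A^2$. Since $c\min\{\ell_*,L\}\le R\le L$, it follows that $a\le CR/(\log R)^2$. By (9), $\sum_s\nu_s\le C$ and
$$\sum_s\nu_s/s\le Ck(\log R)^{3/2}/R\le Ck(\log R)^{-1/2}/a .$$
As $R\ge b$, the last expression is at most $1/a$ once $\rho$ is small in terms of $k$. Thus Lemma 4.2(ii) applies with $C_0$ independent of $k$. With (14), it gives $\sum_Df^2\le Cr^2$, and hence $f_D\le C/k$. So a constant $k$ suffices.

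In both cases, $\eta<1$ on at most $C\rho bR^2\le R^2/32$ pixels of $D$. Therefore $u^*_D\ge15/16$. Since $x_D\le1/2$, we get $\sum_D(u^*-x)^2\ge R^2/6$. Taking expectations and summing over the boxes $D$ completes the proof. $\square$

**Theorem 4.4.** Suppose that (H1)–(H3) hold and $x$ is constant. Then $\operatorname{err}(u^*)\le C\Theta$ for every $\alpha>0$.

*Proof.* Let $\ell$ be the smallest power of two with $n:=(\ell/b)^2\ge5(a+\log(1/\rho))$. Then $\ell_*\le\ell\le C\ell_*$. If $\ell>m$, the claim follows from $\operatorname{err}(u^*)\le1$. Assume $\ell\le m$. Then $a\le\rho\ell^2\le A\ell$ and $\ell/m\ge c\sqrt\rho$.

Tile the plane by boxes of side $\ell$, and consider those that meet $\mathcal A$. Call a box *bad* if it contains a missed pixel or lies within distance $m+1$ of the complement of $\mathcal A$. By Lemma 2.3, (1) and (H3), the expected fraction of bad boxes is at most
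$$C\big(\ell/m+\rho^4\ell^2+m\rho^2\big)\le C\ell/m .$$

Each box has $n$ dyadic cells of side $b$, and each cell contains a clean pixel with probability greater than $0.6$. Call the box *poor* if fewer than $n/4$ cells do. By Hoeffding's inequality, this has probability at most $e^{-n/5}\le\rho$.

In a box that is not poor, choose one clean pixel from each occupied cell, and let $\nu$ be uniform on them. Then $\nu_s\le4\max\{1,s^2/b^2\}/n$. Consequently,
$$\sum_s\nu_s\le C+\frac{C\log\ell}n\le C,\qquad\sum_s\frac{\nu_s}s\le\frac Cn+\frac C\ell\le\frac Ca .$$

Let $\eta_v=\min\{1,d_v/\ell\}$, where $d_v$ is the distance from $v$ to the union of the bad boxes and the complement of $\mathcal A$. Then $\mathcal E(\eta)$ is at most $C$ times the number of bad boxes. By Lemma 4.1, so is $\mathcal E(f)$ for $f=\eta^2(u^*-x)$. This function vanishes at all clean pixels.

If a box $B$ is not poor, not bad, and does not touch a bad box, then $\eta=1$ on $B$. Lemma 4.2(ii), applied to $|f|$, gives $\sum_B(u^*-x)^2\le C\ell^2\mathcal E_B(f)$. Every other box contributes at most $\ell^2$. Summing and taking expectations, we obtain $\operatorname{err}(u^*)\le C(\ell/m+\rho)\le C\Theta$. $\square$

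Theorems 2.2, 4.3 and 4.4 immediately give the following comparison of the two phases.

**Corollary 4.5.** Suppose that (H1)–(H3) hold, $x$ is constant and $\rho\to0$.

(i) Let $\alpha$ and $h$ be fixed, $\rho L^2\to\infty$ and $\rho L^2\le\log(1/\rho)$. Then $\operatorname{err}(u^0)\to0$, but $\operatorname{err}(u^*)$ stays bounded away from zero.

(ii) Let $1\le\rho L\le A$ and $h/\sqrt\alpha=\rho^{-\gamma}$ with fixed $\gamma>0$. Then
$$\operatorname{PSNR}(u^0)=(5+o(1))\log_{10}\frac1\rho,\qquad \operatorname{PSNR}(u^*)=\big(5\max\{1-\gamma,0\}+o(1)\big)\log_{10}\frac1\rho .$$

For $\gamma\ge1$, Theorem 4.3 gives $\operatorname{PSNR}(u^*)=O(\log\log(1/\rho))$ for every image allowed by (H1).

## 5. CONCLUDING REMARKS

In this paper, we bounded from below the error of the two-phase scheme of [12] under (H1)–(H3). No convergent solver can avoid this bound in the limit, and no stopping rule can beat the bound $c\Theta_0$ of Theorem 2.2. Constant images show that the bound is sharp up to a constant when $a\le AL/(\log L)^4$, and up to a power of $\log(1/\rho)$ for every $\alpha$. We have not determined whether that logarithmic factor is needed.

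The results are asymptotic in $\rho$, and the constants, including the exponent of the logarithm, depend on $A$. They do not predict the PSNR values reported in [12] at moderate noise levels.

The obstruction can be removed in the first phase. Under (H1), one may simply put every extreme pixel into $\mathcal N$. Alternatively, one may enlarge the window. A missed impulse requires a majority of its own kind in the largest window, which has probability at most $2(1-\rho^2)^{L^2/2}$ by Chernoff's bound. So taking $L$ to be a large multiple of $\rho^{-1}\sqrt{\log(1/\rho)}$ makes missed impulses rarer than any prescribed power of $\rho$.
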